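# Well-Conditioned Safety Polytopes Are Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for safe learning over an unknown polytope $\mathcal D=\{x\in\mathbb R^d: Ax\le b\}$ depend on $\rho$, the least singular value among the invertible $d\times d$ submatrices of $A$. Their growth in $d$ is reported with $\rho$ treated as a constant. We ask which polytopes allow this. When the rows of $A$ have norm at most one, we prove that $\mathcal D$ is linearly equivalent to a product of polytopes of dimension at most $4/\rho^2$, and that it has at most $\sqrt{2\pi}\,d/\rho$ facets. The two constants are optimal within factors of $2$ and $1.13$. The product theorem rests on an exact inequality: every indecomposable matrix with $m$ rows has Stewart–Todd condition number $\bar\chi\ge\sqrt m$, and its rows can be rescaled to attain equality if and only if its matroid is series-parallel.

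## 1 Introduction

Consider the problem
$$\min_{x\in\mathcal D}f(x),\qquad \mathcal D=\{x\in\mathbb R^d:Ax\le b\},$$
where the polytope is seen only through a noisy feasibility oracle (NFO) and all iterates must be feasible. Fereydounian, Shen, Mokhtari, Karbasi and Hassani [1] analyze a Frank–Wolfe method for this problem in terms of a parameter $\rho=\rho_{\min}(\mathcal D)$. It measures the conditioning of every point where $d$ independent constraint hyperplanes meet, whether or not that point is feasible.

Their geometric shrinkage constant is $\sqrt d/\rho$ [1, Lemma 1]. Their bound on the error of the estimated polytope after $N$ queries scales as $1/(\rho\sqrt N)$ [1, Lemma 4]. Query counts obtained from that bound therefore carry a factor $\rho^{-2}$, which the reported complexities do not display.

A box has $\rho=1$ in every dimension, while a regular simplex has $\rho=1/\sqrt d$. This suggests a question:

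> *Which high-dimensional polytopes have $\rho$ bounded away from zero?*

One might expect many examples, such as sparse systems in which each constraint couples a few neighboring variables. We show that the only examples are products of low-dimensional polytopes.

**Table 1.** Bounds for an $m\times d$ constraint matrix. The last two lines assume rows of norm at most one.

| Quantity | From earlier results | This paper | Attained |
|---|---|---|---|
| $\bar\chi$ of an indecomposable matrix | $\ge(2m)^{1/4}$, via [9] | $\ge\sqrt m$ | $\sqrt m$ [8] |
| Dimension of an indecomposable polytope | none known to us | $\le4/\rho^2$ | $(2-o(1))/\rho^2$ |
| Number of facets | $O(d^{3/2}\rho^{-1}\log(d/\rho))$, via [12] | $\le\sqrt{2\pi}\,d/\rho$ | $(\pi/\sqrt2-o(1))\,d/\rho$ |

**Our contributions.** We prove the three bounds in Table 1 and determine when the first is attained. For every polytope that is not a product, the factor $\rho^{-2}$ is thus at least $d/4$, and the shrinkage constant of [1] is at least $d/2$. We also show that $\rho^{-2}$ is a real statistical cost. With two-sided constraints and worst-case limits, it is unavoidable in estimating the Frank–Wolfe gap, even when $A$ is known.

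**Related Work.** Safe learning over an unknown polytope was introduced by Usmanova, Krause and Kamgarpour [2], whose parameter is a minimum over vertices only. Our results concern the parameter of [1]. The distinction matters: a generic small perturbation of a cube is not a product, although all its vertices are well conditioned.

In linear programming, $1/\rho$ and $\bar\chi$ are the condition measures associated with Stewart [3] and Todd [4]. The latter governs layered-step interior point methods [5], and its optimal rescaling is studied in [6].

The closest result to our inequality is due to Nesterenko [8]. For every 2-connected series-parallel graph with $m$ edges, he constructs weights under which all bases have condition number exactly $\sqrt m$. The attainment of $\sqrt m$ in Corollary 1 is therefore his. His motivation is a conjectured upper bound for the *best* basis [7]. We prove a lower bound for the *worst* basis of every indecomposable matrix, and show that no other matroids attain it.

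Lemos and Oxley [9] proved that a connected matroid with $m\ge2$ elements satisfies $m\le cc^*/2$, where $c$ and $c^*$ are its largest circuit and cocircuit sizes. Since $\bar\chi^2\ge\max(c,c^*)$, this gives the fourth-root bound in Table 1.

The number of distinct constraint directions has been bounded through the circuit imbalance [10, 11]. Such bounds must be at least quadratic in $d$, because complete graphs have imbalance one. The earlier facet bound in Table 1 follows by applying the diameter theorem of Dadush and Hähnle [12] to the zonotope generated by the rows. We borrow from that line of work the idea of comparing the surface and volume of cones.

Two further ingredients have classical origins. Our trace computation imitates Foster's theorem on effective resistances [13]. The abundance of series pairs in minimally connected matroids is also known [14], and we prove the version we need.

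**Notation.** The rows of $A$ are $a_1,\dots,a_m$, and $A_B$ consists of the rows indexed by $B$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $S^+$ for the pseudoinverse. The set $(B\setminus\{j\})\cup\{i\}$ is written $B-j+i$.

## 2 Problem Formulation

Throughout, $A\in\mathbb R^{m\times d}$ has rank $d$ and no zero row. A *basis* is a set $B$ of $d$ indices with $A_B$ invertible. Define
$$\rho=\min_B\|A_B^{-1}\|^{-1},\qquad \bar\chi=\max_B\|AA_B^{-1}\|,$$
where $B$ ranges over all bases. Then $\rho$ is the parameter of [1], with every basis counted at a degenerate active point. Since $\rho$ scales with $A$, bounds on it need a normalization.

**Assumption 1.** Every row satisfies $\|a_i\|\le1$.

A *separation* of a finite family of vectors is a partition into two nonempty parts whose spans meet only in $0$. A family with no separation is *connected*, and we apply this word to $A$ through its rows. This is the usual connectivity of matroids. A polytope is *indecomposable* if it is not linearly equivalent to a product of two polytopes of positive dimension. For a full-dimensional polytope, this means that its facet normals are connected.

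A matrix is *series-parallel* if its independent sets of rows are the forests of a graph obtained from two parallel edges by repeatedly doubling or subdividing edges.

## 3 Analysis

We first outline the arguments and then state the results. Full proofs are in the appendices. The central notion is the following.

**Definition 1 (Admissible weights).** A vector $q\in\mathbb R^m_{\ge0}$ is *admissible* if, for every basis $B$,
$$S_B:=A_B^\top A_B-\sum_{k=1}^m q_ka_ka_k^\top\succeq0.$$
A basis is *tight* if $S_B$ is singular.

For $A=I$, admissible weights can sum to $d$. For a connected matrix, we show that they sum to at most one.

### 3.1 Exchange Analysis

Scale up $q$ until some basis $B$ is tight. Admissibility at the neighboring bases forces a sign pattern on the kernel of $S_B$. This lets us write $S_B$ as a positive combination of rank-one matrices, one for each exchange, much as a Laplacian is a sum over edges. Each exchange also bounds the corresponding effective resistance. The weighted resistances sum to $d-1$, while their bounds sum to $d-\sum_kq_k$.

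### 3.2 Dimension Analysis

It remains to find admissible weights of total order $d\rho^2$. Constant weights of order $\rho^2$ need not be admissible, since many rows can point in similar directions. We instead delete rows until the matrix is minimally connected. At least $d+1$ of the remaining rows then have a partner with which they can be exchanged without affecting any other row. Making these exchanges at random shows that each such row can carry weight $\rho^2/(4+\rho^2)$.

### 3.3 Main Result

**Theorem 1.** *Let $A$ be connected.*

1. *Every admissible $q$ satisfies $\sum_kq_k\le1$.*
2. *Let $m\ge2$, and let $q$ have positive entries summing to one. The rows of $A$ can be multiplied by nonzero scalars so that $q$ is admissible if and only if $A$ is series-parallel.*

The constant vector with entries $t$ is admissible exactly when $t\le\bar\chi^{-2}$. Together with $\bar\chi\le\|A\|/\rho$, this gives the following.

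**Corollary 1.** *If $A$ is connected, then $\bar\chi\ge\sqrt m$ and $\rho\le\|A\|/\sqrt m$. For $m\ge2$, some rescaling of the rows has $\bar\chi=\sqrt m$ if and only if $A$ is series-parallel.*

The next two theorems answer our question.

**Theorem 2.** *Under Assumption 1, every connected $A$ satisfies $\rho\le2/\sqrt d$. Consequently, under Assumption 1, every polytope $\mathcal D=\{x:Ax\le b\}$ is linearly equivalent to a product of polytopes of dimension at most $4/\rho^2$.*

**Theorem 3.** *Under Assumption 1, the rows of $A$ lie on at most $\sqrt{\pi/2}\,d/\rho$ lines through the origin. In particular, $\mathcal D$ has at most $\sqrt{2\pi}\,d/\rho$ facets.*

Applying Theorem 3 to each factor in Theorem 2 shows that it has at most $4\sqrt{2\pi}/\rho^3$ facets.

Finally, we relate $\rho$ to NFO complexity. The Frank–Wolfe gap $V_{\mathcal D}(x,f)=\max_{v\in\mathcal D}\langle\nabla f(x),x-v\rangle$ is the optimality criterion of [1], and its estimate is the stopping rule of [2].

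**Proposition 1.** *Let $A$ be known, and let $\mathcal D=\{x:-b^-\le Ax\le b^+\}$ with unknown $b^\pm>0$. Suppose an NFO query returns the $2m$ constraint values with independent $N(0,\sigma^2)$ errors. There is a linear $f$ with $\|\nabla f\|=1$ such that the following holds. If $N$ queries estimate $V_{\mathcal D}(0,f)$ within $\epsilon$ with probability at least $1-\delta$ for all $b^\pm$, then*
$$N\ge\frac{2\sigma^2}{9\rho^2\epsilon^2}\log\frac1{4\delta}.$$

For every connected $A$ satisfying Assumption 1 and $\delta<1/4$, this is at least $d\sigma^2\log(1/(4\delta))/(18\epsilon^2)$. For $A=I$, averaging the answers at the origin estimates the gap with variance $\sigma^2/N$, independently of $d$.

## 4 Examples

**Simplices.** The $d+1$ unit normals of a regular simplex have pairwise inner products $-1/d$. Hence $\rho^2=1/d$ and $\|A\|^2=(d+1)/d$, so both inequalities of Corollary 1 are equalities.

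**Bipyramids.** For $d\ge4$, the simplex is not the best-conditioned indecomposable polytope. Put
$$t=\sqrt{d-2},\qquad\lambda=\frac2{2+(1+t)^2},\qquad\alpha^2=\frac{\lambda(1+t)}2,\qquad\beta^2=1-\alpha^2=\lambda+t\alpha^2.$$
Consider the bipyramid over a cube,
$$\alpha|x_d|+\beta\max_{k<d}|x_k|\le1,$$
whose unit normals are $\pm\alpha e_d\pm\beta e_k$. The vectors $\alpha e_d\pm\beta e_k$ for any two values of $k$ form a minimal dependent set, so the normals are connected.

Up to sign, a basis contains both vectors for one $k$, say $k=1$, and one vector for every other $k$. Thus
$$\|A_Bx\|^2=2\alpha^2x_d^2+2\beta^2x_1^2+\sum_{k=2}^{d-1}(\alpha x_d\pm\beta x_k)^2.$$
The minimum over $x_k$ of $(\alpha x_d\pm\beta x_k)^2-\lambda x_k^2$ is $-\lambda x_d^2/t$. Since $2\alpha^2-\lambda-\lambda t=0$ and $2\beta^2>\lambda$, we obtain
$$\rho^2=\lambda=\frac{2}{d+1+2\sqrt{d-2}}.$$
The constant $4$ in Theorem 2 therefore cannot be lowered below $2$.

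**Products of polygons.** An orthogonal product of $d/2$ regular $2k$-gons has $dk$ facets and $\rho^2=1-\cos(\pi/k)$. Letting $k\to\infty$ shows that the constant $\sqrt{2\pi}\approx2.51$ in Theorem 3 cannot be lowered below $\pi/\sqrt2\approx2.22$.

## Conclusion

A dimension-free lower bound on $\rho$ forces a safety polytope to split into independent pieces of bounded size. The orders of our bounds are optimal, and Theorem 1 is exact. We have not determined the best constants in Theorems 2 and 3. Bipyramids and products of polygons are natural candidates for the extremal examples.

## Appendix A. Exchange Analysis

Fix a basis $B$. Its *tableau* $T$ is defined by $a_i=\sum_{j\in B}T_{ij}a_j$ for $i\notin B$. Let $(y_j)_{j\in B}$ be the dual basis of $(a_j)_{j\in B}$, so that $\langle a_i,y_j\rangle=T_{ij}$.

Call $ij$ an *edge* if $T_{ij}\ne0$, or equivalently if $B-j+i$ is a basis. If $A$ is connected, the resulting bipartite graph is connected, since otherwise its components would give a separation. For admissible $q$ and every edge,
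$$S_{B-j+i}=S_B+a_ia_i^\top-a_ja_j^\top\succeq0.\tag{1}$$

**Lemma 1.** *Let $A$ be connected, let $q>0$ be admissible, and let $B$ be tight. Write $S=S_B$, take a nonzero $x\in\ker S$, and put $w=Ax$. Then no entry of $w$ vanishes, $T_{ij}w_iw_j>0$ on every edge, and $S$ has rank $d-1$.*

*Proof.* Let $ij$ be an edge. Evaluating (1) at $x$ gives $w_i^2\ge w_j^2$, so $w_j\ne0$ implies $w_i\ne0$.

Conversely, suppose $w_i\ne0$. Put $\tau=-w_i/T_{ij}$ and $u=x+\tau y_j$. Then $\langle a_i,u\rangle=0$, and evaluating (1) at $u$ gives
$$(w_j+\tau)^2\le u^\top Su=\tau^2y_j^\top Sy_j\le\tau^2(1-q_j)<\tau^2.$$
Hence $w_j\tau<0$, which says that $T_{ij}w_iw_j>0$. In particular, $w_j\ne0$.

The graph is connected and $w\ne0$, so no entry of $w$ vanishes. This holds for every nonzero $x\in\ker S$. A kernel of dimension two or more would contain a nonzero vector orthogonal to $a_1$, so the kernel is a line. ∎

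In the setting of Lemma 1, define for each edge
$$\ell_{ij}=\frac{a_j}{w_j}-\frac{a_i}{w_i},\qquad\omega_{ij}=q_iT_{ij}w_iw_j>0,$$
$$R_{ij}=\ell_{ij}^\top S^+\ell_{ij},\qquad\Delta_{ij}=\frac1{w_j^2}-\frac1{w_i^2}\ge0.$$

**Lemma 2.** *Every edge satisfies $R_{ij}\le\Delta_{ij}$, and equality implies that $B-j+i$ is tight. Moreover,*
$$1-\sum_kq_k=\sum_{ij}\omega_{ij}(\Delta_{ij}-R_{ij}).\tag{2}$$

*Proof.* Fix an edge and drop the subscripts on $\ell$, $R$ and $\Delta$. Put $u=S^+\ell$, so that $u\perp x$ and $u^\top Su=\langle\ell,u\rangle=R$. Evaluate (1) at $u+sx$, and write $z=s+\langle a_i,u\rangle/w_i$. This gives
$$R+w_i^2z^2-w_j^2(z+R)^2\ge0\qquad\text{for all }z\in\mathbb R.\tag{3}$$

If $\Delta=0$, the left side is affine in $z$ with slope $-2w_j^2R$, so $R=0$. In this case the form (1) vanishes at $x$, and $B-j+i$ is tight.

If $\Delta>0$, the minimum of the left side is $R-R^2/\Delta$, so $R\le\Delta$. When $R=\Delta$, we have $u\ne0$, and the form (1) vanishes at a nonzero vector $u+sx$. Again $B-j+i$ is tight.

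We turn to (2). The equations $y_j^\top Sx=0$ and $w_i=\sum_jT_{ij}w_j$ give
$$\sum_i\omega_{ij}=(1-q_j)w_j^2,\qquad\sum_j\omega_{ij}=q_iw_i^2.\tag{4}$$
Expanding and using (4),
$$\sum_{ij}\omega_{ij}\ell_{ij}\ell_{ij}^\top=\sum_{j\in B}(1-q_j)a_ja_j^\top+\sum_{i\notin B}q_ia_ia_i^\top-\sum_{ij}q_iT_{ij}(a_ia_j^\top+a_ja_i^\top).$$
The last sum equals $2\sum_{i\notin B}q_ia_ia_i^\top$, so the right side is $S$. Therefore
$$\sum_{ij}\omega_{ij}R_{ij}=\operatorname{tr}(S^+S)=d-1.$$
By (4) again,
$$\sum_{ij}\omega_{ij}\Delta_{ij}=\sum_{j\in B}(1-q_j)-\sum_{i\notin B}q_i=d-\sum_kq_k.$$
Subtracting proves (2). ∎

## Appendix B. Dimension Analysis

Call $i$ a *series index* if some vector $Ag$ has exactly two nonzero entries, one of them in position $i$. Let $Z$ be the set of series indices.

**Lemma 3.** *Under Assumption 1, the weights equal to $\rho^2/(4+\rho^2)$ on $Z$ and to zero elsewhere are admissible.*

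*Proof.* Fix a basis $B$ and a vector $x$, and put $w=Ax$. For each $i\in Z\setminus B$, choose $g_i$ such that $\langle a_i,g_i\rangle=1$ and $Ag_i$ has support $\{i,j(i)\}$. Assumption 1 gives $\|g_i\|\ge1$.

Since $A_Bg_i\ne0$, we have $j(i)\in B$, and $g_i$ is a nonzero multiple of $y_{j(i)}$. The map $i\mapsto j(i)$ is injective, because proportional vectors $g_i$ give equal supports.

For $J\subseteq Z\setminus B$, define
$$B_J=(B\setminus j(J))\cup J,\qquad x_J=x-\sum_{i\in J}w_ig_i.$$
A vector orthogonal to the rows in $B\setminus j(J)$ has the form $\sum_{i\in J}c_ig_i$, and its inner product with $a_i$ is $c_i$ for $i\in J$. Hence $B_J$ is a basis.

The entries of $Ax_J$ vanish on $J$ and agree with $w$ on $B\setminus j(J)$. Thus
$$\|A_Bx\|^2\ge\|A_{B_J}x_J\|^2\ge\rho^2\|x_J\|^2.$$
Choose $J$ uniformly at random. Indices enter $J$ independently, so
$$\mathbb E\|x_J\|^2=\|\mathbb Ex_J\|^2+\frac14\sum_{i\in Z\setminus B}w_i^2\|g_i\|^2\ge\frac14\sum_{i\in Z\setminus B}w_i^2.$$
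We also have $\|A_Bx\|^2\ge\sum_{i\in Z\cap B}w_i^2$. Combining the two bounds gives
$$\sum_{i\in Z}w_i^2\le(1+4/\rho^2)\|A_Bx\|^2,$$
which is the claim. ∎

**Lemma 4.** *Suppose $d\ge2$, $A$ is connected, and deleting any one row disconnects it. Then $|Z|\ge d+1$.*

*Proof.* Connectivity gives $r:=m-d\ge1$. By fact (F2) of Appendix D, the dual rows $a_k^*$ form a connected family of rank $r$, and their linear dependencies are the vectors $Ag$. Hence $i\in Z$ exactly when $a_i^*$ is parallel to another dual row.

If $r=1$, all $m=d+1$ indices lie in $Z$. Suppose $r\ge2$. For $i\notin Z$, the vector $a_i^*$ has no parallel partner, and by (F2) the other dual rows are disconnected modulo $a_i^*$. Lemma 5 allows at most $r-2$ such indices. So $|Z|\ge m-r+2=d+2$. ∎

## Appendix C. Proofs of the Main Results

**Proof of Theorem 1, part 1.** The admissible weights form a convex set containing a positive vector. By taking limits, it suffices to treat $q>0$. Multiply $q$ by the largest factor that keeps it admissible. This factor is at least one, and afterwards some basis is tight. Lemma 2 now gives $\sum_kq_k\le1$. ∎

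**Proof of Theorem 1, part 2.** *Necessity.* Suppose $q>0$ is admissible and sums to one. Some basis is tight, since otherwise $q$ could be scaled up, contradicting part 1.

At a tight basis, (2) forces $R_{ij}=\Delta_{ij}$ on every edge, so all neighboring bases are tight. By (F1), all bases are tight. Lemma 1 then shows that every tableau can be made nonnegative by changing the signs of rows and columns. By (F3), the same holds for every minor. This excludes two minors.

- **$U_{2,4}$.** Take four pairwise nonparallel vectors in a plane. After sign changes, order them by angle within a half-plane. In the basis formed by the first and third, the other two have sign patterns $(+,+)$ and $(-,+)$. The product of the four tableau entries is negative, and sign changes preserve it.
- **$M(K_4)$.** Take the three edges at a vertex as the basis. After reordering, the tableau is a $3\times3$ matrix with zero diagonal and nonzero off-diagonal entries. It is singular, because the remaining edges form a triangle. But a nonnegative matrix with this pattern has positive determinant.

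By (F4), $A$ is series-parallel.

*Sufficiency.* We first show that the desired property is preserved by duality. Admissibility says that, for each basis, the matrix
$$K_{ij}=\sqrt{q_i}\,T_{ij}\big/\sqrt{1-q_j}$$
has norm at most one. Multiply the $k$-th dual row by $(q_k(1-q_k))^{-1/2}$. By (F2), the corresponding matrix for the complementary dual basis is then $-K^\top$. Also, rescaling the rows of $A$ rescales the dual rows inversely. So $A$ can be rescaled to make $q$ admissible if and only if its dual can.

Now induct on $m$. For $m=2$, rescale the two parallel rows to be equal. For $m>2$, pass to the dual if necessary, so that the last step in constructing the graph doubles an edge. Say rows $1$ and $2$ are the resulting parallel pair. Delete row $2$, give row $1$ the weight $q_1+q_2$, and rescale by induction. Then restore row $2$, scaled to equal row $1$. The collection of matrices $S_B$ is unchanged, so $q$ is admissible. ∎

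**Proof of Theorem 2.** Let $A$ be connected. If $d=1$, then $\rho\le1$. Otherwise, delete rows one at a time while connectivity can be preserved. No deletion lowers the rank, since a row outside the span of the others would give a separation. No deletion decreases $\rho$ either. We may therefore assume that Lemma 4 applies. Lemma 3 and Theorem 1 then give
$$(d+1)\frac{\rho^2}{4+\rho^2}\le1,$$
that is, $d\rho^2\le4$.

For general $A$, split the rows repeatedly into connected families $E_1,\dots,E_s$ whose spans satisfy $\mathbb R^d=V_1\oplus\dots\oplus V_s$. Any basis of $E_k$ extends to a basis of $A$, so its Gram matrix is at least $\rho^2I$. Applying the connected case inside $V_k$ gives $\dim V_k\le4/\rho^2$.

Let $P_k$ be the orthogonal projection onto $V_k$. The map $x\mapsto(P_1x,\dots,P_sx)$ is injective, and hence is an isomorphism onto $V_1\times\dots\times V_s$. It sends $\mathcal D$ onto
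$$\prod_{k=1}^s\{y\in V_k:\langle a_i,y\rangle\le b_i\text{ for all }i\in E_k\}.\qquad∎$$

**Proof of Theorem 3.** Suppose the rows lie on exactly $n$ lines. Keep one row on each line and scale it to unit length. Neither step decreases $\rho$.

The hyperplanes $a_i^\perp$ divide $\mathbb R^d$ into open cones. For one such cone $C$, let $s_i$ be the sign of $\langle a_i,\cdot\rangle$ on $C$. Following the shrinkage construction of [1], consider
$$\{y:s_i\langle a_i,y\rangle\ge1\text{ for all }i\}.$$
This polyhedron is nonempty and contains no line. It therefore has a vertex $y_C=A_B^{-1}s_B$, and $\|y_C\|\le\sqrt d/\rho$.

Let $\varphi$ be the standard Gaussian density, and let $\mu_i(C)$ be its surface integral over $\overline C\cap a_i^\perp$. Since $\nabla\varphi=-x\varphi$, the divergence theorem gives
$$\int_Cx\,\varphi(x)\,dx=\sum_i\mu_i(C)\,s_ia_i.$$
Taking the inner product with $y_C$,
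$$\sum_i\mu_i(C)\le\frac{\sqrt d}{\rho}\int_C\|x\|\varphi(x)\,dx.$$
Each hyperplane has surface integral $1/\sqrt{2\pi}$, and almost every point on it borders exactly two cones. Summing over $C$ yields
$$\frac{2n}{\sqrt{2\pi}}\le\frac{\sqrt d}{\rho}\int\|x\|\varphi(x)\,dx\le\frac d\rho.$$
Finally, each line accounts for at most two facets of $\mathcal D$. ∎

**Proof of Proposition 1.** Choose a basis $B$ and a unit vector $c$ such that $\mu=A_B^{-\top}c$ has norm $1/\rho$. The constraints are two-sided, so we may negate rows to make $\mu\ge0$. Put $f(x)=-\langle c,x\rangle$.

Consider two instances, one with $b_B^+=\mathbf 1$ and one with $b_B^+=\mathbf 1+3\epsilon\rho^2\mu$. Give all other limits a common value, large enough that $A_B^{-1}b_B^+$ is feasible in each instance. Then $V_{\mathcal D}(0,f)=\langle\mu,b_B^+\rangle$, so the two gaps differ by $3\epsilon$. An estimator as in the statement therefore distinguishes the instances with both error probabilities at most $\delta$.

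At any query point, the two answer distributions have Kullback–Leibler divergence $9\epsilon^2\rho^2/(2\sigma^2)$. By the chain rule, the transcripts have divergence $K=9N\epsilon^2\rho^2/(2\sigma^2)$. The Bretagnolle–Huber inequality [17, Theorem 2.2] states that the two error probabilities of any test sum to at least $e^{-K}/2$. Hence $2\delta\ge e^{-K}/2$, which is the claimed bound. ∎

## Appendix D. Linear Algebra Lemmas

We use the following standard facts [15]. The last is due to Brylawski [16].

- **(F1)** Any two bases are joined by a sequence of single exchanges.
- **(F2)** For $m>d$, let the columns of the *dual* $A^*\in\mathbb R^{m\times(m-d)}$ form a basis of $\ker A^\top$. The bases of $A^*$ are the complements of those of $A$, with tableaux $-T^\top$. Duality preserves connectivity and interchanges series and parallel extensions. Deleting row $i$ is dual to taking the other dual rows modulo $a_i^*$.
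- **(F3)** Every minor is represented by deleting rows and taking a quotient by the span of other rows. Every tableau of this representation is a submatrix of a tableau of $A$.
- **(F4)** A connected matroid with at least two elements is series-parallel if and only if it has no minor $U_{2,4}$ (four pairwise nonparallel vectors in a plane) or $M(K_4)$ (the cycle matroid of $K_4$).

A member $e$ of a connected family is a *hinge* if it is parallel to no other member and the other members are disconnected modulo $e$.

**Lemma 5.** *A connected family $E$ of rank $r\ge2$ has at most $r-2$ hinges.*

*Proof.* We induct on $r$, and may assume that there is a hinge $e$. Partition the other members into nonempty sets $E_1,E_2$ that are separated modulo $e$. Put $F_k=E_k\cup\{e\}$ and $V_k=\operatorname{span}F_k$, so that $V_1\cap V_2=\mathbb Re$. The ranks $r_k=\dim V_k$ are at least two and sum to $r+1$. Both are therefore less than $r$.

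Each $F_k$ is connected. Indeed, suppose $(X,Y)$ separates $F_1$, with $e\in X$. Then $(\operatorname{span}X+V_2)\cap V_1=\operatorname{span}X$, so $(X\cup E_2,Y)$ would separate $E$.

Now let $h\in E_1$ be another hinge of $E$, and let $(X,Y)$ separate $E\setminus\{h\}$ modulo $h$. Since $h\notin V_2$, the quotient map is injective on $V_2$. The image of $F_2$ is thus connected and lies on one side, say $X$. Then $(X\cap F_1,Y)$ separates $F_1\setminus\{h\}$ modulo $h$, so $h$ is a hinge of $F_1$. The same argument applies to $E_2$.

By induction, $E$ has at most $1+(r_1-2)+(r_2-2)=r-2$ hinges. ∎
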